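# A Short Proof of the Stability Conditions for Linearized Real-Time Pricing under Scaling and Delay Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Under real-time pricing (RTP), electricity prices and demand form a feedback loop, which an adversary can disturb by falsifying the prices sent to consumers. Tan, Badrinath Krishna, Yau, and Kalbarczyk analyzed a linearized model of this loop. They proved that their pricing algorithm is stable, for every admissible gain, when at most half of the consumers receive delayed prices. For constant-elasticity demand, they proved the same when prices are scaled upward. This paper reproves both statements in full. The delay statement, which carries the difficulty, is reduced to one application of the triangle inequality, with no calculus, root counting, or case distinction. In the same model, we also show that the fraction one half is sharp for every delay, and that it remains sufficient when bounded delays vary with time and across consumers.

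## 1. Introduction

A smart grid can balance generation and consumption by sending frequently updated prices to smart meters. Consumers react to each price, and the operator computes the next price from the resulting imbalance. A falsified price therefore affects more than the consumers who receive it, because their reaction enters every later price. An operator needs to know how much falsification this loop can absorb.

Tan et al. [1] studied this question for a loop linearized at a fixed operating point. In their *scaling attack*, a fraction $\rho$ of the consumers receive $\gamma$ times the true price. In their *delay attack*, these consumers receive the price from $\tau$ periods earlier. Their main result is that the loop is stable for every gain $\eta\in(0,1)$, and every ratio of demand slope to supply slope, under

- (i) a scaling attack that does not increase the consumers' sensitivity to the true price, which for constant-elasticity demand means $\gamma\ge 1$; or
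- (ii) a delay attack with $\rho\le 1/2$ and any $\tau$.

Statement (i) concerns a single pole, and its proof is a direct computation. Statement (ii), Proposition 5 of [1], concerns the roots of a polynomial of arbitrarily high degree. Its proof occupies the appendix of that paper.

This paper derives (ii) from the identity
$$(1-\eta)+\eta(1-2r)+2\eta r=1,$$
where $r\in(0,\rho)$ is the compromised share of the market's total price sensitivity. Apart from a disturbance, the next price deviation is a weighted average, with these three weights, of the current deviation, its negative, and the negative of the delayed deviation. When $r<1/2$, all the weights are positive and the first two terms partly cancel. This cancellation gives stability.

Section 2 describes earlier work and the ideas borrowed from it. Section 3 sets up the model. Section 4 proves (i) and (ii). Section 5 compares the proofs and gives two supplements that the main proof does not use. Section 6 gives conclusions and limitations.

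## 2. Related Work

Roozbehani et al. [2] showed that passing wholesale prices directly to consumers can make a market volatile. The pricing algorithm, attack models, and stability metric used here are due to Tan et al. [1], who later published a journal version [3]. Our comparison is with the proof in [1], as we have not examined the proofs in [3]. Giraldo et al. [4] study additive attacks on the same loop through sensitivity functions and design countermeasures. Their attack signal is an external input, whereas the delay attack changes the poles of the loop.

The delay attack leads to a trinomial $z^{\tau+1}-az^\tau+b$, and the stability of such polynomials is well understood. The sufficient condition $|a|+|b|<1$ is associated with Cohn [5] and Clark [6]. Kuruklis [7] gave necessary and sufficient conditions for real coefficients, and Barrera et al. [8] treat general complex trinomials. Our proofs invoke none of these results.

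The underlying techniques are nevertheless classical. Bounding a root by the triangle inequality goes back to Cauchy and is one way to prove the Cohn–Clark condition. Splitting off the weight $1-\eta$ is the averaging device of Krasnosel'skii–Mann iterations [9]. Section 5.2 uses the logarithmic-derivative argument behind Turán's inequality [10], and Section 5.3 uses a discrete Halanay-type induction [11]. What this paper adds is a normalization and splitting of the RTP loop that leave no coefficient condition to verify separately.

## 3. Preliminaries

This section restates the model of [1] and derives its characteristic polynomials. Table 1 lists the main symbols. A dot denotes a derivative.

**Table 1: Summary of notation**

| Symbol | Meaning | Range |
|---|---|---|
| $\lambda_k,\ \lambda'_k$ | true and falsified prices in period $k$ | |
| $\lambda_o$ | fixed operating point | $(0,\infty)$ |
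| $\eta$ | gain of the pricing algorithm | $(0,1)$ |
| $\rho$ | compromised fraction of consumers | $(0,1]$ |
| $\gamma$ | scaling factor | $(0,\infty)$ |
| $\tau$ | delay, in periods | $\{1,2,\dots\}$ |
| $h$ | marginal demand-supply ratio | $(0,\infty)$ |
| $r$ | $\rho h/(1+h)$ | $(0,\rho)$ |

### 3.1 Market and Attack Models

Let $s(\lambda)$ be the scheduled supply, $w(\lambda)$ the price-responsive demand, and $b_k$ a bounded baseline demand. Assume $\dot s(\lambda_o)>0>\dot w(\lambda_o)$, and put $h=|\dot w(\lambda_o)/\dot s(\lambda_o)|$. When a fraction $\rho$ of the consumers act on $\lambda'_k$, supply exceeds demand by
$$e_k=s(\lambda_k)-b_k-(1-\rho)\,w(\lambda_k)-\rho\,w(\lambda'_k).$$
The operator updates the price by
$$\lambda_{k+1}=\lambda_k-\frac{2\eta}{\dot s(\lambda_o)-\dot w(\lambda_o)}\,e_k,\qquad 0<\eta<1. \tag{1}$$

**Scaling attack $(\rho,\gamma)$:** $\lambda'_k=\gamma\lambda_k$. For this attack, as in [1], we assume that $\dot w$ is *decomposable*: $\dot w(\gamma\lambda)=\mu\,\dot w(\lambda)$ for some $\mu>0$ independent of $\lambda$. Constant-elasticity demand $w(\lambda)=D\lambda^\epsilon$, with $D>0>\epsilon$, has $\mu=\gamma^{\epsilon-1}$.

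**Delay attack $(\rho,\tau)$:** $\lambda'_k=\lambda_{k-\tau}$.

### 3.2 Linearized System and Impact Metric

Write $x_k=\lambda_k-\lambda_o$. Linearization replaces $w(\lambda'_k)$ by a constant plus $\dot w(\lambda_o)y_k$, where $y_k=\gamma\mu x_k$ under scaling and $y_k=x_{k-\tau}$ under delay. The price-dependent part of $e_k/(\dot s(\lambda_o)-\dot w(\lambda_o))$ becomes
$$\frac{(1+(1-\rho)h)\,x_k+\rho h\,y_k}{1+h}=(1-r)x_k+ry_k,\qquad r=\frac{\rho h}{1+h}.$$
As $h$ ranges over $(0,\infty)$, $r$ ranges over the open interval $(0,\rho)$. Eq. (1) now reads
$$x_{k+1}=x_k-2\eta\bigl((1-r)x_k+ry_k\bigr)+u_k, \tag{2}$$
where the bounded input $u_k$ collects the constants and the baseline demand. The characteristic polynomials under scaling and delay are, respectively,
$$Q_s(z)=z-1+2\eta(1-r+r\gamma\mu),$$
$$Q_d(z)=z^{\tau+1}-(1-2\eta+2\eta r)z^\tau+2\eta r .$$
These are exactly the functions $P(z)$ in Sections 5.2 and 5.3 of [1], divided by $1+h$.

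Stability means bounded-input bounded-output stability. We use the same textbook criterion as [1]: a causal rational transfer function is stable if and only if all its poles satisfy $|z|<1$ [12]. The transfer functions from $u$ to $x$ are $1/Q_s(z)$ and $z^\tau/Q_d(z)$. Since $Q_d(0)\ne0$, their poles are precisely the roots of $Q_s$ and $Q_d$.

**Definition 1** ([1]). The *region of stability* $\mathrm{ROS}(\mathcal A)$ of an attack $\mathcal A$ is the set of gains $\eta\in(0,1)$ for which the linearized system under $\mathcal A$ is stable for every $h>0$.

## 4. Integrity Attacks on RTP

This section proves the two parts of the main result of [1].

### 4.1 Impact of Scaling Attack

The following computation is essentially that of [1, Propositions 2 and 3]. It is included for completeness.

**Proposition 1.** *Consider the linearized system with decomposable $\dot w$. If $\gamma\mu\le1$, then $\mathrm{ROS}(\rho,\gamma)=(0,1)$. If $\gamma\mu>1$, then*
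$$\mathrm{ROS}(\rho,\gamma)=\Bigl(0,\ \frac1{1+\rho(\gamma\mu-1)}\Bigr].$$

*Proof.* The only pole is $1-2\eta(1-r+r\gamma\mu)$, which is less than $1$. It exceeds $-1$ exactly when $\eta(1+r(\gamma\mu-1))<1$. If $\gamma\mu\le1$, this always holds. If $\gamma\mu>1$, it holds for all $r\in(0,\rho)$ exactly when $\eta(1+\rho(\gamma\mu-1))\le1$. ∎

**Remark 1.** For constant-elasticity demand, $\gamma\mu=\gamma^\epsilon$, so only an attack with $\gamma<1$ can destabilize the system. The second interval is stated in [1] without its right endpoint. The endpoint belongs to the region because no finite $h$ gives $r=\rho$.

### 4.2 Impact of Delay Attack

**Proposition 2** ([1, Proposition 5]). *Let $0<\rho\le1/2$ and let $\tau$ be any positive integer. Then the linearized system has $\mathrm{ROS}(\rho,\tau)=(0,1)$.*

*Proof.* Fix $\eta\in(0,1)$ and $h>0$, and suppose that $Q_d(z)=0$ with $|z|\ge1$. Dividing by $z^\tau$ gives
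$$z=(1-\eta)-\eta(1-2r)-2\eta r\,z^{-\tau}. \tag{3}$$
Since $r<\rho\le1/2$, both $1-\eta$ and $\eta(1-2r)$ are positive, so their difference is strictly smaller in absolute value than their sum. Hence
$$|z|<(1-\eta)+\eta(1-2r)+2\eta r=1,$$
a contradiction. ∎

**Remark 2.** Geometrically, Eq. (3) expresses $z$ as an average of the points $1$, $-1$, and $-z^{-\tau}$ of the closed unit disk. An average that gives positive weight to both $1$ and $-1$ lies in the open disk. The hypothesis $\eta<1$ makes the first weight positive, and the hypothesis $\rho\le1/2$ makes the second positive.

## 5. Discussions

The proof of the main result is now complete. This section compares it with other proofs, shows that the threshold is sharp, and treats delays that are not constant.

### 5.1 Comparison with Other Proofs

The proof in [1] writes $P(z)=u_1z^{\tau+1}+u_2z^\tau+u_3$ and proceeds as follows.

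1. It expresses a root in polar coordinates with modulus $A$, and combines the real and imaginary parts into an equation $g(A)=0$ of degree $2\tau+2$.
2. It factors $\dot g(A)=A^{2\tau}m(A)$ and locates the minimum of the convex function $m$.
3. It bounds $m(1)$ from below, with two cases for the sign of $u_2$, and concludes that $g$ increases on $[1,\infty)$.

It also needs the inequalities $g(1)>0$ and $|u_2|<u_1$, whose verification is left to the reader. The proof in Section 4.2 has none of these steps and omits no verification.

A shorter route than that of [1] is to apply the Cohn–Clark condition to $Q_d$. That route requires a proof of the condition, usually given by Rouché's theorem. It then requires a check of $|1-2\eta+2\eta r|+2\eta r<1$ for both signs of the term inside the absolute value. Our proof rests on the same inequality, so the saving over this route is smaller. The splitting in Eq. (3) replaces both the general criterion and the two-case check by a single line.

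### 5.2 Sharpness of the One-Half Threshold

For $\rho>1/2$, Tan et al. give the boundary $1/(2\rho)$ of the region of stability when $\tau=1$ and compute it by an algorithm for larger $\tau$. The following bound holds for all $\tau$ and equals their value at $\tau=1$.

**Proposition 3.** *For the linearized system with $1/2<\rho\le1$ and any positive integer $\tau$, every $\eta\in\mathrm{ROS}(\rho,\tau)$ satisfies*
$$\eta\le\frac1{1+\tau(2\rho-1)}.$$

*Proof.* For $|z|<1$,
$$\operatorname{Re}\frac1{1-z}-\frac12=\frac{1-|z|^2}{2|1-z|^2}>0.$$
For every $r\in(0,\rho)$, the roots $z_0,\dots,z_\tau$ of $Q_d$, listed with multiplicity, lie in the open unit disk. Therefore
$$\frac{1+2\eta(1-r)\tau}{2\eta}=\frac{\dot Q_d(1)}{Q_d(1)}=\sum_{i=0}^{\tau}\operatorname{Re}\frac1{1-z_i}>\frac{\tau+1}2 .$$
This rearranges to $\eta(1+\tau(2r-1))<1$. Now let $r$ increase to $\rho$. ∎

**Remark 3.** By Propositions 2 and 3, for each fixed $\tau$, $\mathrm{ROS}(\rho,\tau)=(0,1)$ if and only if $\rho\le1/2$. When $\rho>1/2$, no gain lies in $\mathrm{ROS}(\rho,\tau)$ for all $\tau$.

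### 5.3 Time-Varying and Heterogeneous Delays

Suppose that in each period the adversary divides the compromised consumers into groups and sends each group a price at most $\tau$ periods old. As in [1, Section 6.2], each group contributes its fraction of the demand function $w$. Eq. (2) then holds with $y_k$ a convex combination of $x_{k-\tau},\dots,x_k$, whose weights may change with $k$. In particular,
$$|y_k|\le M_k,\qquad\text{where } M_k=\max_{k-\tau\le j\le k}|x_j|. \tag{4}$$
The pole criterion no longer applies, but the splitting in Eq. (3) does.

**Proposition 4.** *Let $0<\rho\le1/2$, $h>0$, and $0<\eta<1$, and put $\delta=2\min\{1-\eta,\ \eta(1-2r)\}$. Suppose that Eqs. (2) and (4) hold and that $|u_k|\le U$, for all $k\ge0$. Then $0<\delta<1$, and for all $k\ge0$,*
$$|x_k|\le(1-\delta)^{k/(\tau+1)}M_0+U/\delta .$$

*Proof.* Eq. (2) can be written as
$$x_{k+1}=\bigl((1-\eta)-\eta(1-2r)\bigr)x_k-2\eta r\,y_k+u_k.$$
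The identity $|p-q|=p+q-2\min\{p,q\}$ gives
$$|(1-\eta)-\eta(1-2r)|+2\eta r=1-\delta.$$
Thus $\delta<1$ and $|x_{k+1}|\le(1-\delta)M_k+U$. Also $\delta>0$, since $0<\eta<1$ and $r<1/2$.

Let $B_k$ denote the claimed bound, defined by the same formula for all $k\ge-\tau$. It is non-increasing in $k$, and $|x_j|\le M_0\le B_j$ for $-\tau\le j\le0$. If $k\ge0$ and $|x_j|\le B_j$ for $-\tau\le j\le k$, then $M_k\le B_{k-\tau}$. Hence
$$|x_{k+1}|\le(1-\delta)B_{k-\tau}+U=B_{k+1},$$
which completes the induction. ∎

Taking $y_k=x_{k-\tau}$ recovers Proposition 2 with an explicit decay rate and without the pole criterion.

## 6. Conclusion

This paper reproves the conditions of Tan et al. for the stability of the linearized RTP loop under scaling and delay attacks. Once the price update is written as a weighted average, the one-half threshold is the condition that the weights stay positive, and stability follows from the triangle inequality. The threshold is sharp for every delay and remains sufficient for bounded time-varying delays.

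### 6.1 Limitations and Future Work

Like the propositions of [1], our results concern the aggregate demand model linearized at a fixed operating point. They do not cover the nonlinear loop whose operating point follows the current price, and it would be useful to know whether an averaging argument applies there. We have also not reproved the auxiliary results of [1] on monotonicity in $\tau$ and on computing the exact boundary for $\rho>1/2$. The main result does not depend on them.
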